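# Howard's Policy Iteration Has Exponential Smoothed Complexity under Constant Structured Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to the constant in the exponent, the smoothed complexity of Howard's Policy Iteration on Markov Decision Processes (MDPs) with two actions per state. We work in the structured model, where perturbations create no new transitions. For every fixed $\sigma<1/2$, we construct a reachability MDP with at most $N$ states, whose random actions are fair coin flips, together with a starting policy. The algorithm takes $2^{\Omega(N)}$ iterations under every perturbation of the coins by at most $\sigma$. This matches the trivial upper bound of $2^N$.

The same bound holds for the total and average reward criteria, and for discount factors exponentially close to 1, even when all rewards, including zero rewards, are also perturbed by up to $\sigma$. The earlier smoothed lower bound, due to Christ and Yannakakis, was $2^{\Omega(N^{1/3})}$ for perturbations of size $1/N$, and did not cover reachability.

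## 1 Introduction

Howard's Policy Iteration [How60], also called *Greedy PI*, is a standard method for solving MDPs. It repeatedly evaluates the current policy and then moves every state at once to its best action. It is strongly polynomial for a fixed discount factor [Ye11, HMZ13], but exponential in general. Fearnley [Fea10], building on Friedmann [Fri09], proved the exponential bound for total and average reward, and [HDJ12] extended it to discounted reward. Zhong and Ye [ZY26] recently obtained $2^{\Omega(N)}$ iterations on deterministic MDPs with $N$ states and a constant number of actions per state. All of these exponential bounds use carefully chosen numbers of exponential magnitude.

Smoothed analysis [ST04] asks whether such examples survive noise. For deterministic games with perturbed rewards, there are algorithms that run in smoothed polynomial time [LS24, LS26, ACL26], including a different variant of policy iteration. For Greedy PI on stochastic MDPs, Christ and Yannakakis [CY23] proved a negative result. Their MDP requires $2^{\Omega(N^{1/3})}$ iterations under total or average reward, however its nonzero probabilities and rewards are perturbed within radius $1/N$.

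Their theorem leaves room for noise to help a great deal. Noise might reduce the complexity from exponential to subexponential, and constant noise might make it polynomial. Christ and Yannakakis ask about the latter possibility. They also ask whether smoothed lower bounds hold for reachability and for discounted reward.

### 1.1 Our Results

We show that the number of iterations and the perturbation radius in [CY23] can both be pushed to their limits in a single construction. As in that paper, the transition graph is preserved and the starting policy is part of the instance.

Our main result, Theorem 2, concerns reachability. Fix $\sigma<1/2$. We give an MDP with at most $N$ states, in which each non-sink state either chooses between two successors or flips a fair coin between two successors. An adversary may give each coin any bias in $[\frac12-\sigma,\frac12+\sigma]$. From a starting policy that does not depend on the biases, Greedy PI takes at least $2^{cN}$ iterations, where $c=c(\sigma)>0$.

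The exponent is optimal up to the constant $c$, since there are at most $2^N$ policies. The range of $\sigma$ is also optimal for MDPs of this form. At $\sigma=1/2$ the adversary can make every coin deterministic. All values are then 0 or 1, and the algorithm stops within $N$ iterations. Our constant $c$ is very small, and we do not try to optimize it.

Theorem 3 gives the same bound for total reward, average reward, and discounted reward with a discount factor exponentially close to 1. The rewards are $-2$, $0$ and $2$, and all of them may be perturbed by up to $\sigma$. By the upper bound of [HMZ13], an exponentially small $1-\gamma$ is necessary in the discounted case.

Before perturbation, our instances have encoding length $O(N\log N)$. For comparison, the exponential instances of [ZY26] have encoding length $O(N^2)$.

### 1.2 Outline of proof techniques

The construction of [CY23] simulates a binary counter. It makes the counter robust by giving each bit its own long gadgets, and this causes the loss in the exponent. With linearly many states we can afford only a constant number of long gadgets in total.

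Our MDP consists of two *registers* that take turns overtaking each other. One holds its value while the other is reconfigured to a slightly larger value. The increments must be exponentially small on average. However, constant noise destroys any planned correspondence between the values available to the two registers, so we cannot prescribe the sequence of configurations.

Instead, each register *measures* the other. It stores a path in a binary tree of nested intervals, whose endpoints depend on the noise. In a constant number of iterations it compares these endpoints with its opponent's value, updates the path, and jumps slightly past that value. The resulting sequence of policies depends on the perturbation. Some jumps are large, but each can be charged to an interval much longer than itself, and a packing inequality then forces exponentially many jumps.

Several ingredients have precedents. Two alternately updated copies of a structure appear in Fearnley and Savani [FS15] and in [ZY26]. The latter also delays switches with short chains of decision states similar to our timers, and delay gadgets go back to [Fri09, Fea10]. Chains of coins that produce small probabilities or large rewards are used in [MC94, CY23]. Our nested intervals are modeled on the Kelvin–Varley voltage divider. The new parts are the measurement mechanism and the analysis of a run that is not known in advance.

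**Organization of the paper.** Section 2 fixes notation. Section 3 proves the bound for reachability. Section 4 transfers it to the reward criteria.

## 2 Preliminaries

Our reachability MDPs have two sinks, $\mathbf 0$ and the target $\mathbf 1$, and two kinds of other states.

- A *decision state* $\mathsf{choice}(x,x')$ has two deterministic actions, leading to $x$ and $x'$.
- A *random state* $\mathsf{coin}(x,x')$ has one action, leading to each of $x$ and $x'$ with probability $1/2$.

Under a policy, each decision state *points to* one successor. The value $V(x)$ is the probability of reaching $\mathbf 1$ from $x$. An iteration of Greedy PI switches exactly those decision states whose other successor has strictly larger value.

**Smoothed model.** We use the structured model of [CY23]. Fix $0\le\sigma<1/2$, and put
$$\epsilon=\tfrac12-\sigma,\qquad \rho=1-\epsilon .$$
A perturbation of radius $\sigma$ gives each coin its own probabilities $p$ and $1-p$, with $p\in[\epsilon,\rho]$. Deterministic actions stay deterministic. We fix an arbitrary such perturbation throughout. A lower bound for every perturbation also holds in expectation for any distribution on them.

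**Parameters.** Let $\Gamma=9/\epsilon^4$. Choose integers $\Lambda\ge2$ and $k\ge1$ such that
$$\rho^\Lambda\le\epsilon^2,\qquad \rho^{k/2}\le\frac{\epsilon(1-\sqrt\rho)}{80\,\Gamma}.$$
These constants depend only on $\sigma$. The size parameter is an integer $m$, always assumed sufficiently large in terms of $\sigma$. Put $m_j=\Lambda^{j-1}m$ for $1\le j\le8$, and $n=m_8$.

A positive number has *scale $j$* if it lies in $[\epsilon^{m_j+20},\rho^{m_j}]$. Since $\rho^{m_{j+1}}\le\epsilon^{2m_j}$, the ratio of a number of scale $j'>j$ to a number of scale $j$ is at most $\epsilon^{m-20}$. Thus each scale is negligible compared with the preceding ones, uniformly over all perturbations.

## 3 An exponential smoothed lower bound under the reachability criterion

We first analyze a simple process on intervals. We then build an MDP on which Greedy PI performs one round of this process every 11 iterations.

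### 3.1 Simple construction

**Definition 1 (ruler).** A *ruler* is a complete binary tree of depth $n$ whose nodes, called *cells*, are intervals. The root is $(0,1]$. Each internal cell $(p,q]$ has a *split point* $x\in(p,q)$, a left child $(p,x]$ and a right child $(x,q]$.

One cell $I^*$ on the rightmost path is distinguished, and its left endpoint is less than $\epsilon/2$. The cell $I^*$ and its descendants are called *regular*. We require that:

- if $I$ is regular and $I'$ is a descendant $j$ levels below it, then $|I'|\le\Gamma\rho^j|I|$;
- every regular leaf has length at most $\rho^m$.

A *setting* of a ruler is a string of $n$ digits. It describes a path from the root to a leaf, with 0 for left and 1 for right. The cells on this path are *current*.

**Definition 2 (race).** A *race* of length $R$ consists of two rulers and numbers
$$\epsilon/2<\underline v_0<v_0<\underline v_1<v_1<\dots<\underline v_{R-1}<v_{R-1}<v_R\le1,$$
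with $v_0\le1-\epsilon$ and $v_R>1-\epsilon/2$. Both rulers start with all digits equal to 1, and they play alternately. In round $r$, for $0\le r<R$, the playing ruler obeys two rules.

1. All its digits are rewritten simultaneously. Let $x$ be the split point of its old current cell of depth $i$. Digit $i+1$ becomes 0 if $x\ge v_r$, becomes 1 if $x\le\underline v_r$, and is arbitrary otherwise.
2. Let $I_r$ be the smallest cell of the new setting that contains $v_r$. If $I_r$ is regular, then
$$v_{r+1}-v_r\le\Gamma\rho^k|I_r|+\Gamma\rho^m .$$

**Lemma 1.** Every $I_r$ is regular. Each internal cell of either ruler equals $I_r$ in at most two of that ruler's rounds.

*Proof.* Suppose that a cell $I$ of the playing ruler is current before round $r$ and contains $(\underline v_r,v_r]$. Where the path to $I$ turns right, the split point is at most $\underline v_r$. Where it turns left, the split point is at least $v_r$. Hence $I$ stays current. In particular, $I^*$ is always current, so $I_r\subseteq I^*$.

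Now let $r$ be the first round with $I_r=I$. The same observation shows that $I$ stays current in all later rounds $r'$ of this ruler with $v_{r'}\in I$. In such a round, the child of $I$ containing $v_{r'}$ becomes current, unless the split point of $I$ lies in $(\underline v_{r'},v_{r'})$. These intervals are disjoint, so there is at most one exception. ∎

Write $g_r=v_{r+1}-v_r$ and $\Sigma=\sum_{r<R}\sqrt{g_r}$. Then $\Sigma\ge\sum_r g_r\ge\epsilon/2$.

**Lemma 2.** Let $\mathcal F$ be the set of regular cells of one ruler that contain at least one of $v_0,\dots,v_R$. Then
$$\sum_{I\in\mathcal F}\sqrt{|I|}\le K\Sigma,\qquad\text{where } K=\frac{10\sqrt\Gamma}{\epsilon(1-\sqrt\rho)} .$$

*Proof.* Let $D(x)$ be the distance from $x$ to $\{v_0,\dots,v_R\}$. The cells of $\mathcal F$ that contain $x$ are nested. The smallest has length at least $D(x)$, so a cell $j$ levels above it has length at least $D(x)/(\Gamma\rho^j)$. Therefore
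$$\sum_{I\in\mathcal F}\sqrt{|I|}=\int_0^1\sum_{I\in\mathcal F,\ I\ni x}|I|^{-1/2}\,dx\le\frac{\sqrt\Gamma}{1-\sqrt\rho}\int_0^1D(x)^{-1/2}\,dx .$$
The last integral equals $2\sqrt{v_0}+2\sqrt{1-v_R}+2\sqrt2\,\Sigma$, which is at most $4+3\Sigma\le10\Sigma/\epsilon$. ∎

**Theorem 1.** Every race has length $R\ge\epsilon\rho^{-m/2}/(6\sqrt\Gamma)$.

*Proof.* If $I_r$ is a leaf, then $g_r\le2\Gamma\rho^m$. Otherwise
$$\sqrt{g_r}\le\sqrt{\Gamma\rho^k}\sqrt{|I_r|}+\sqrt{\Gamma\rho^m}.$$
We sum over $r$ and apply Lemmas 1 and 2 to both rulers, obtaining
$$\Sigma\le4K\sqrt{\Gamma\rho^k}\;\Sigma+R\sqrt{2\Gamma\rho^m}.$$
By the choice of $k$, the first term on the right is at most $\Sigma/2$. Hence $R\sqrt{2\Gamma\rho^m}\ge\epsilon/4$. ∎

### 3.2 Full construction

**Gadgets.** We use two kinds of chains, and identify each chain with its last state.

The chain $\mathsf{mix}_j(x,x')$ has $q_0=x'$ and $q_i=\mathsf{coin}(x,q_{i-1})$ for $1\le i\le m_j$. Its value is $(1-w)V(x)+wV(x')$. The coefficient $w\in[\epsilon^{m_j},\rho^{m_j}]$ depends only on the perturbation.

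The chain $\mathsf{timer}_D(x,x')$ has $q_0=x'$ and $q_i=\mathsf{choice}(x,q_{i-1})$ for $1\le i\le D$. We call $x$ its *default* and $x'$ its *input*. It has *count* $c$ if $q_1,\dots,q_c$ point along the chain and the remaining states point to $x$. It has *fired* if its count is $D$, and then its value is $V(x')$. With any smaller count its value is $V(x)$.

**Registers.** The MDP consists of the sinks, two states
$$z_Y=\mathsf{coin}(\mathbf 0,\mathbf 1),\qquad z_X=\mathsf{coin}(\mathbf 0,z_Y),$$
and two registers $X$ and $Y$. Each register has a state $h$, its *hub*. We describe one register, writing $h'$ for the other hub and $z$ for the corresponding state $z_X$ or $z_Y$.

*Clock.* The *rungs* are $y_1=\mathsf{mix}_2(h',\mathbf 0)$ and $y_{i+1}=\mathsf{coin}(h',y_i)$ for $1\le i<10$. Put
$$b=\mathsf{mix}_3(h,\mathbf 0),\qquad e=G_0=\mathsf{mix}_4(h,\mathbf 0).$$
The *clock timers*, for $1\le i\le10$ and $s\in\{2,6\}$, are
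$$G_i=\mathsf{timer}_i(G_{i-1},y_i),$$
$$P_s=\mathsf{timer}_{s+1}\big(h,\mathsf{mix}_5(y_{s+2},\mathbf 0)\big),\qquad Q_s=\mathsf{timer}_{s+2}\big(e,\mathsf{mix}_5(y_{s+3},\mathbf 0)\big).$$

*Gates.* There are two ordered *banks* of gates, indexed by $s\in\{2,6\}$. Bank $s$ has its own states $f_0=h$ and $f_i=\mathsf{coin}(f_{i-1},Q_s)$, with one $f_i$ for each gate. A gate has two arguments $L,H$ and a *test state* $W$. For each test state of the bank we add
$$S_W=\mathsf{choice}(W,P_s),\qquad c_W=\mathsf{coin}(S_W,b).$$
The $i$th gate of the bank has the *lure* $\ell_i=\mathsf{choice}(f_i,c_W)$, and is the state
$$\mathsf{gate}(L,H;W)=\mathsf{choice}\big(L,\mathsf{timer}_{22}(\ell_i,H)\big).$$
A gate is *unlocked* if its timer has fired, and *locked* otherwise.

*Divider.* Let $A_0=\mathsf{mix}_6(h,\mathbf 0)$ and $B_0=\mathsf{mix}_7(h,\mathbf 1)$, with coefficients $\alpha$ and $\beta$ respectively. For $0\le i<n$, put
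$$M_i=\mathsf{coin}(A_i,B_i),\quad B_{i+1}=\mathsf{gate}(M_i,B_i;M_i),\quad A_{i+1}=\mathsf{gate}(A_i,M_i;M_i).$$
These gates form bank 2, in the order $B_1,A_1,B_2,A_2,\dots$.

*Output.* Start with the list $A_0,\dots,A_n,B_n,\dots,B_0$. Insert a new state $\mathsf{coin}(x,x')$ between every two neighbors $x,x'$, and do this $k$ times in all. The result is the list of *taps* $T_0,\dots,T_J$, where $J=2^k(2n+1)$. Put
$$O_0=T_0,\qquad O_j=\mathsf{gate}(O_{j-1},T_j;T_{j-1})\quad(1\le j\le J).$$
These gates form bank 6, in the order $O_1,\dots,O_J$.

*Hub.* Let $U=\mathsf{mix}_1(O_J,B_0)$, with coefficient $\mu$. Finally, put
$$C=\mathsf{timer}_8(G_1,U),\qquad E=\mathsf{choice}(C,z),\qquad h=\mathsf{choice}(G_{10},E).$$

The number of states is $N=\Theta(m)$, and $N\ge22J$.

Every policy reaches a sink with probability 1. Indeed, deleting the hubs leaves an acyclic graph. From a hub, any policy leads to $e$, a rung, $z$ or $U$, and each of these has a path of random states to a sink. It follows that the time $\tau$ to reach a sink from any state satisfies
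$$\mathbb E\,\tau\le N\epsilon^{-N}.\tag{1}$$

**Greedy runs.** For use in Section 4, we analyze a slightly larger class of runs. Let $\zeta=\epsilon^N$.

**Definition 3.** An infinite sequence of policies is a *greedy run* if every step obeys the following rules.

- (i) If the values of a decision state's successors differ by more than $\zeta$, the state next points to the better one.
- (ii) If states $q_i$ and $q_{i-1}$ of a timer, with $i\ge2$, both point to the default, then $q_i$ next points to the default.

The run of Greedy PI, with its last policy repeated forever, is a greedy run.

Whenever we infer a choice from a strict inequality below, the gap is at least a number of scale at most 7, multiplied either by another such number or by $\epsilon^{J+n+1}$. Every such gap exceeds $\epsilon^{2J}>(J+1)\zeta$, so rule (i) applies.

**Weights and readings.** The *core states* of a register are the $A_i,B_i,M_i,T_j,O_j$ and $U$. Suppose that no locked gate points to its timer. Then a walk from a core state $x$ reaches $A_0$ or $B_0$ before it reaches a hub or a sink. The *weight* $a(x)$ is the probability that it reaches $A_0$ first. For $a=a(x)$ we have
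$$V(x)-V(h)=-a\alpha V(h)+(1-a)\beta(1-V(h))=d(a)\big(\psi(a)-V(h)\big),\tag{2}$$
where
$$d(a)=a\alpha+(1-a)\beta\ge\beta,\qquad \psi(a)=\frac{(1-a)\beta}{d(a)} .$$
We call $\psi(x):=\psi(a(x))$ the *reading* of $x$. Thus $x$ is better than the hub exactly when its reading exceeds the hub's value. Also, for fixed $V(h)$, the value $V(x)$ decreases in $a(x)$ with slope at least $\beta$ in absolute value.

The divider is *settled* if, for each $i\ge1$, one of the following holds:

- $A_i$ and $B_i$ are both locked and point to their arguments $L$ (digit $i$ is 0);
- $A_i$ and $B_i$ are both unlocked and point to their timers (digit $i$ is 1).

In a settled divider, each digit shrinks the interval $[a(B_i),a(A_i)]$ by a factor in $[\epsilon,\rho]$. The weights of the taps are nonincreasing, and two distinct tap weights differ by at least $\epsilon^{n+k}$.

Let $j^*$ be the index of the last unlocked output gate, or 0 if there is none. The register is *settled* if its divider is settled, every locked output gate points to its argument $L$, and $a(O_J)=a(T_{j^*})$.

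Put $\Delta=\epsilon^{m+20}$. The register is *closed* if it is settled, no $P_s$ or $Q_s$ has fired, $C$ has fired, $h$ points to $E$, and one of the following holds:

- (a) $E$ points to $C$, and $\psi(U)\ge V(z)+\Delta$;
- (b) $E$ points to $z$, and $j^*=0$.

In case (a) we have $V(h)=V(U)$, so (2) gives $V(h)=\psi(U)$. In case (b), which is needed only at the start, $V(h)=V(z)$. In both cases $V(h)\ge V(z)\ge\epsilon^2$.

**Rounds.** Round $r$ starts after $11r$ iterations. Its *leader* is $Y$ if $r$ is even and $X$ if $r$ is odd. The other register is the *follower*. Each register has a *local time* modulo 22, which runs through $0,\dots,10$ while it follows and $11,\dots,21$ while it leads. A register is *on schedule* at local time $t$ if the timer of every locked gate of bank $s$ has count $(t-s-3)\bmod22$.

**Invariant.** At the start of round $r$, both registers are closed and on schedule. All clock timers have count 0, except that the leader's $G_{10}$ may have fired. The leader's hub has a value $v_r$, and the follower's hub has value at most $v_r-\Delta$.

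**Phases.** We will show that the leader holds its value while the follower goes through four phases.

1. At times 0 and 1, its hub leaves its own loop and starts to climb the rungs.
2. At times 2 to 5, it compares each reading $\psi(M_i)$ with the leader's value and rewrites its digits.
3. At times 6 to 9, it selects a tap whose reading is close to the leader's value.
4. At time 10, it closes its loop through that tap and takes the lead.

**Starting policy.** Close both registers as in case (b), with all digits 1 and all output gates locked. Give the locked gates the counts required by the schedule, and give the clock timers count 0. The lures and the states $S_W$ may point anywhere. This policy $\pi_0$ does not depend on the perturbation. It satisfies the invariant, since $v_0=V(z_Y)\in[\epsilon,1-\epsilon]$ and $V(z_X)\le v_0-\epsilon^2$.

#### 3.2.1 Propositions

Fix a greedy run starting at $\pi_0$.

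**Proposition 1.** Suppose that a timer of length $D$ has count $c$. If its input is better than its default by more than $\zeta$, it *advances* to count $\min(c+1,D)$. If its input is worse by more than $\zeta$, it *resets* to count 0.

*Proof.* Each $q_i$ with $i\le c+1$ compares the input's value with the default's value, and follows rule (i). The remaining states follow rule (ii). ∎

**Proposition 2.** Let $a^*=2\beta/(\epsilon^2\alpha)$. If $\psi(a)\ge\epsilon/2$, then $a\le\epsilon a^*$. On $[0,a^*]$ we have
$$\frac{\alpha}{\Gamma\beta}\le-\psi'(a)\le\frac\alpha\beta .\tag{3}$$
The intervals $(\psi(A_i),\psi(B_i)]$, taken over all digit strings, form a ruler whose regular cells correspond to weights in $[0,a^*]$.

*Proof.* We have $\psi(0)=1$, $\psi(1)=0$ and $\psi'(a)=-\alpha\beta/d(a)^2$. If $\psi(a)\ge\epsilon/2$, then $a\alpha\le d(a)\le2\beta/\epsilon$, which is the first claim. On $[0,a^*]$ we have $\beta\le d(a)\le3\beta/\epsilon^2$, which gives (3).

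The interval $(\psi(A_i),\psi(B_i)]$ splits at $\psi(M_i)$, and digit 0 selects the left part. Let $a_i$ be the weight of $A_i$ when all digits are 1. Then
$$a_0=1>a^*,\qquad a_{i+1}\ge\epsilon a_i,\qquad a_n\le\rho^n\le\beta\le a^*.$$
Take the first $i$ with $a_i\le a^*$, and let $I^*=(\psi(a_i),1]$. Since $a_i>\epsilon a^*$, its left endpoint is less than $\epsilon/2$.

By (3), the map $\psi$ distorts ratios of lengths in $[0,a^*]$ by a factor of at most $\Gamma$. This gives the first requirement of Definition 1. A regular leaf has length at most $\rho^n\alpha/\beta\le\epsilon^{m_7}\le\rho^m$, which gives the second. ∎

Let $\theta=\rho^{m_5}$. Relative to its register's hub, a state $x$ is

- *level* if $|V(x)-V(h)|\le\theta$;
- *low* if $V(x)\le V(h)-2\theta$;
- *high* if $V(x)\ge V(h)+2\theta$.

Its *deficit* is $V(h)-V(x)$. The states $A_0$ and $B_0$ are level, so all core states are level whenever no locked gate points to its timer. Hub values will always be at least $\epsilon^2$. Hence the deficits of $b$ and $e$ have scales 3 and 4, and the differences $V(h')-V(y_i)$ and $V(y_{i+1})-V(y_i)$ have scale 2. In bank $s$,
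$$V(f_i)-V(h)=w_i\big(V(Q_s)-V(h)\big),\tag{4}$$
where the $w_i$ are fixed, $\epsilon\le w_i<1$, and $w_i-w_{i-1}\ge\epsilon^i$ (with $w_0=0$).

**Proposition 3.** Suppose that a register is on schedule at local time $t\ne s+2$, its core states are level, and all lures of bank $s$ are low. Then after the next step, bank $s$ is on schedule, has the same locked gates, and these gates point to their arguments $L$. If $s=2$ and the divider is settled, it stays settled with the same digits.

Moreover, when the core states are level, all lures of bank $s$ are low if $P_s$ is level and $V(Q_s)\le V(e)$.

*Proof.* Each gate's timer has a level input and a low default, so it advances. No locked gate becomes unlocked, since count 21 occurs only at $t=s+2$. A locked gate prefers its level argument $L$ to its low timer. An unlocked gate of a settled divider prefers $H$, which has smaller weight than $L$.

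For the last claim, $f_i$ is low by (4). Both successors of $S_W$ are level, so $S_W$ is level and $c_W$ is low. Thus both successors of every lure are low. ∎

**Proposition 4.** Suppose that at two consecutive times the divider is settled with the same digits, and the same output gates are locked. Suppose also that at the second time these gates point to their arguments $L$. Then the register is settled at the second time.

*Proof.* At the second time, the path from $O_J$ passes through $O_{j^*}$ and leaves the output chain at some tap $T_j$ with $j\le j^*$. We must show that $a(T_j)=a(T_{j^*})$, so assume $j<j^*$.

In this step, $O_{j^*}$ chose $O_{j^*-1}$ over a timer of value $V(T_{j^*})$. By rule (i), every chosen successor has value at least that of the better successor minus $\zeta$, and so at least that of the choosing state minus $\zeta$. Following the path, we get $V(T_j)\ge V(T_{j^*})-(J+1)\zeta$ at the first time. If the weights differed, we would instead have $V(T_j)\le V(T_{j^*})-\beta\epsilon^{n+k}$, a contradiction. ∎

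**Proposition 5.** Suppose that a register is closed and on schedule at a local time outside $\{2,\dots,10\}$. After the next step it is settled and on schedule, with the same digits, the same $j^*$ and the same choice at $E$. If $G_1$ and $G_{10}$ are low, then in addition $C$ stays fired and $h$ keeps pointing to $E$.

*Proof.* We have $V(P_s)=V(h)$ and $V(Q_s)=V(e)$, so Propositions 3 and 4 apply. In case (a), $E$ prefers $C$ by at least $\Delta$. In case (b), $a(U)=1-\mu\ge1/2$, so $\psi(U)\le2\beta/\alpha<\epsilon^2/2$. Then (2) shows that $E$ prefers $z$. The last claim holds because $U$ and $E$ are level. ∎

Now fix a round that starts with the invariant. Let $v$ and $u$ be the initial values of the leader's and follower's hubs. Unless we say otherwise, states and times refer to the follower. Put $\underline v=V(y_1)$. Since $v-\underline v$ has scale 2, we have $\underline v\ge u+\Delta/2$. We will prove:

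> $(*)$ At times $0,\dots,10$, the leader's hub has value $v$. The follower is closed with hub value $u$ at times 0 and 1, and its hub has value $V(y_t)$ at each time $2\le t\le10$.

The next two propositions assume $(*)$. Their claims about values at time $t$, and about the policy at time $t+1$, use $(*)$ only up to time $t$. This will let us prove $(*)$ by induction in Lemma 3.

**Proposition 6.** At times $0\le t\le11$, each clock timer of the follower has count $t$ until it fires. It is fired exactly at the times shown below, and has count 0 afterwards.

| Timer | Fired at times |
|---|---|
| $G_i$ | $i,\ i+1$ |
| $P_s$ | $s+1,\ s+2$ |
| $Q_s$ | $s+2,\ s+3,\ s+4$ |

*Proof.* We use induction on $t$ and Proposition 1.

Consider $G_i$ at a time $t\le i$. If $t=0$ or $i=1$, its default has value $V(e)<u$. Otherwise its default has the value of a rung below $y_i$. In both cases it advances. At a time $t\ge i+1$, all of $G_1,\dots,G_{i-1}$ have count 0. The default then has value $V(e)$, which is below $V(y_t)$ by a number of scale 4 and so exceeds $V(y_i)$. Thus $G_i$ resets.

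The input of $P_s$ is below $y_{s+2}$ by a number of scale 5. It is therefore better than $h$ for $t\le s+1$, and worse afterwards. The input of $Q_s$ is below $y_{s+3}$ by a number of scale 5. Since the deficit of $e$ has scale 4, this input is better than $e$ for $t\le s+3$, and worse afterwards. ∎

Call a test state $W$ of bank $s$ *marked* if $S_W$ points to $W$ at time $s+1$.

**Proposition 7.** The follower has the following properties.

1. Its core states are level at times $2,\dots,10$, and it is on schedule through time 11.
2. A test state of bank $s$ is marked if its reading at time $s$ is at least $v$. It is unmarked if this reading is at most $\underline v$.
3. At times $s+3,\dots,11$, a gate of bank $s$ is locked exactly when its test state is marked.
4. The divider is settled with the same digits at times $6,\dots,11$. The register is settled at times 10 and 11.

*Proof.* By Proposition 5, the follower is settled and on schedule at time 2. We proceed by induction on time. Along the way we show that a locked gate of bank $s$ can point to its timer only at time $s+3$. So at all times other than 5 and 9, the core states have weights and are level.

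At times outside $\{s+1,s+2,s+3\}$, Proposition 6 gives $V(P_s)=V(h)$ and $V(Q_s)\le V(e)$, so Proposition 3 governs bank $s$. The exceptional times of the two banks are disjoint. It remains to follow bank $s$ from time $s$ to time $s+3$.

**Time $s$.** The state $S_W$ compares $V(W)$ with $V(P_s)=V(h)=V(y_s)$. This value lies between $\underline v$ and $v$, at a distance of scale 2 from each. Claim 2 follows from (2).

The deficit of $f_i$ has scale 4. Since $S_W$ is level, the deficit of $c_W$ has scale 3. So every lure next points to its $f_i$.

**Time $s+1$.** We still have $V(Q_s)=V(e)$, so the lures are low and Proposition 3 applies to the gates. Now $P_s$ exceeds the hub by a number of scale 2. If $W$ is unmarked, then $S_W$ points to $P_s$, and $c_W$ is high. If $W$ is marked, the deficit of $c_W$ still has scale 3. So a lure next points to $f_i$ exactly when its test state is marked.

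**Time $s+2$.** Now $Q_s$ exceeds the hub by a number of scale 2, so every $f_i$ is high. Also $P_s$ is level, so every $c_W$ is low. Thus a lure is high if its test state is marked, and low otherwise.

In the first case the gate's timer resets. In the second case it advances from count 21 or 22 to count 22. This proves claim 3 at time $s+3$ and keeps the bank on schedule. Every lure next points to its $f_i$.

For $s=2$, we also note that $A_i$ and $B_i$ make matching choices in this step. If they are unlocked, both choose their timers. If they are locked, their timers are both high or both low, because they share a test state. So either both choose their timers or both choose their arguments $L$.

**Time $s+3$.** The deficit $\delta$ of $Q_s$ has scale 5, and $V(\ell_i)=V(h)-w_i\delta$. Hence the lures are level, lie below $A_0$ and $B_0$, and strictly decrease with $i$.

Every core value is a convex combination of $V(A_0)$, $V(B_0)$ and the values of these lures, so every core state is level. For the arguments $L$ and $H$ of the $i$th gate, only $\ell_1,\dots,\ell_{i-1}$ can occur in this combination. Both arguments therefore exceed $\ell_i$ by at least $\epsilon^i\delta/2$. It follows that all timers of the bank advance, and all its locked gates next point to $L$.

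For $s=2$, we claim that at this time
$$V(B_i)-V(A_i)\ge\epsilon^{2i}\beta\qquad\text{for all } i.$$
This holds for $i=0$. If $A_i$ and $B_i$ are locked and point to their timers, the difference is $(w_{2i}-w_{2i-1})\delta\ge\epsilon^{2i}\beta$. Otherwise, since their choices match, it is at least $\epsilon\,(V(B_{i-1})-V(A_{i-1}))$. This proves the claim. Every unlocked divider gate therefore chooses its timer, and the divider is settled at time 6.

Proposition 3 now preserves the locks and digits through time 11. Finally, we apply Proposition 4 at times 9 and 10, and again at times 10 and 11, to complete claim 4. ∎

#### 3.2.2 Main theorem

**Lemma 3.** Suppose that the invariant holds at the start of round $r$, and that $\epsilon\le v_r\le1-\epsilon/2$. Then it holds at the start of round $r+1$, with $v_{r+1}\ge v_r+\Delta$. The leader's digits do not change. The follower obeys both rules of Definition 2, with $\underline v_r=V(y_1)$.

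*Proof.* Write $v=v_r$ and $\underline v=\underline v_r$. We prove $(*)$ by induction on time, following both registers.

**The leader.** The leader's rungs are no better than the follower's hub, whose value is below $v$ by at least a number of scale 2. They are therefore worse than the leader's state $e$. So the leader's clock timers reset at every step, and its $G_1$ and $G_{10}$ are low. By Proposition 5, it stays closed and on schedule, with the same digits and hub value $v$.

**Phase 1.** At time 0, the follower's $G_1$ and $G_{10}$ have the value of $e$. By Propositions 5 and 6, it is still closed at time 1. At that time $G_1$ and $G_{10}$ have the value of $y_1$, which is high. Hence at time 2 the hub points to $G_{10}$, and $C$ has count 0.

**Phases 2 and 3.** Suppose that $2\le t\le10$, the hub points to $G_{10}$, and $C$ has count $t-2$. Proposition 6 gives $V(h)=V(y_t)$, as $(*)$ requires. The state $G_1$ is low, and $U$ is level by Proposition 7, so $C$ advances.

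We have $V(C)\ge\underline v\ge V(z)+\Delta/2$, so $E$ points to $C$ from time 3 on. For $t\le9$, both $C$ and $z$ are low, so the hub keeps pointing to $G_{10}$. This proves $(*)$. Proposition 7, applied to bank 2, now gives rule 1 of Definition 2.

**Phase 4.** At time 10, the timer $C$ has fired, so $V(E)=V(U)$. The register is settled, so $a(U)=(1-\mu)a(T_{j^*})$.

The tap $T_0$ has reading 0 and is unmarked, so $j^*\ge1$. The tap $T_{j^*-1}$ is unmarked. The tap $T_{j^*}$ is either marked or equal to $T_J$, whose reading is 1. The readings of the taps have not changed since time 6. Hence
$$\psi(T_{j^*-1})<v,\qquad \psi(T_{j^*})>\underline v .\tag{5}$$

Let $\underline a=\psi^{-1}(\underline v)$. By (5) and Proposition 2, $a(T_{j^*})<\underline a\le\epsilon a^*$. Using (3), we get
$$\psi(U)-\underline v\ \ge\ \psi((1-\mu)\underline a)-\psi(\underline a)\ \ge\ \frac{\mu(1-\underline v)}\Gamma\ \ge\ \frac{\mu\epsilon}{2\Gamma}\ \ge\ 2\Delta .$$
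Since $v-\underline v<\Delta$, this gives $\psi(U)\ge v+\Delta$. By (2), the hub prefers $E$. So at time 11 the follower is closed as in case (a), and $v_{r+1}=\psi(U)$. Propositions 6 and 7 give the rest of the invariant.

**The size of the jump.** By (3),
$$v_{r+1}-\psi(T_{j^*})\le\mu a^*\alpha/\beta\le\Gamma\rho^m .$$
If $\psi(T_{j^*})<v$, rule 2 follows at once. Otherwise, by (5), $v$ lies in the interval $F=(\psi(T_{j^*-1}),\psi(T_{j^*})]$.

The two taps bounding $F$ arose by subdividing the gap between two neighbors in the list $A_0,\dots,A_n,B_n,\dots,B_0$. In terms of readings, such a gap, when nonempty, is either the current leaf or a current cell with its current child removed. This gap contains $v$, so the leaf or cell in question is $I_r$.

There were $k$ subdivisions, so in terms of weights $F$ is at most $\rho^k$ times as long as $I_r$. If $I_r$ is regular, (3) gives $\psi(T_{j^*})-v\le|F|\le\Gamma\rho^k|I_r|$. This proves rule 2. ∎

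**Theorem 2.** For every $0\le\sigma<1/2$ there is a $c>0$ such that the following holds for all sufficiently large $N$. There are a reachability MDP with at most $N$ states and a starting policy from which Greedy PI takes at least $2^{cN}$ iterations under every structured perturbation of radius $\sigma$. The MDP has at most two actions per state, and every action is deterministic or a fair coin flip.

*Proof.* Consider any greedy run from $\pi_0$. By Lemma 3, the values $v_r$ increase by at least $\Delta$ per round, up to the first index $R$ with $v_R>1-\epsilon/2$. Since $0<v_r-\underline v_r<\Delta$, the numbers $\underline v_r$ and $v_r$ interleave as in Definition 2. By Proposition 2 and Lemma 3, these rounds form a race.

Theorem 1 gives $R=2^{\Omega(m)}$. The policies at the starts of these rounds are distinct, because the larger hub value strictly increases. The MDP has $\Theta(m)$ states, so it suffices to take the largest $m$ for which it has at most $N$ states. ∎

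## 4 The total reward, average reward and discounted reward criteria

With rewards, the *appeal* of an action is its reward plus $\gamma$ times the expected value of the next state. Here $\gamma$ is the discount factor, and $\gamma=1$ for total reward. Greedy PI switches a state when its other action has strictly greater appeal. For average reward, when every policy ends in the same absorbing state, all gains are equal, and the same rule applies with $\gamma=1$ and the bias in place of the value.

In this section a perturbation of radius $\sigma$ may also change **every** reward by up to $\sigma$, including the rewards that are zero.

**Theorem 3.** For every $0\le\sigma<1/2$ there is a $c>0$ such that the following holds for all sufficiently large $N$. There are an MDP with at most $N$ states and a starting policy from which Greedy PI takes at least $2^{cN}$ iterations under every such perturbation. The MDP has at most two actions per state, every action is deterministic or a fair coin flip, and the rewards lie in $\{-2,0,2\}$. The criterion may be total reward, average reward, or discounted reward with $1-\gamma\le(\frac12-\sigma)^{4N}$.

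*Proof.* Take the MDP of Section 3. For the rest of the proof, let $N$ denote its number of states. We will add $2\Lambda N$ states, which affects only $c$.

Add a chain $x_0=\mathbf 0$ and $x_i=\mathsf{coin}(\mathbf 1,x_{i-1})$ for $1\le i\le2\Lambda N$. Give $\mathbf 1$ a single action, leading to $x_{2\Lambda N}$. This is the large-reward gadget of [CY23], with a reward on every action. Assign rewards as follows:

- each new action has reward $2$;
- in each timer, the action from $q_i$ to $q_{i-1}$ has reward $-2$;
- every other action has reward $0$.

For total reward, $\mathbf 0$ is terminal, and we put $g=0$. For the other criteria, $\mathbf 0$ has a self-loop, whose perturbed reward we call $g$. Subtract $g$ from every reward. This changes no comparison made by the algorithm. Afterwards, every reward has absolute value at most 3, and each new action has reward at least 1.

Let $\widehat V$ be the expected sum of these shifted rewards, discounted by $\gamma\in[1-\epsilon^{4N},1]$. For average reward, $\widehat V$ is the bias. Let $V$ still denote the probability of reaching $\mathbf 1$. We show that Greedy PI produces a greedy run in the sense of Definition 3.

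Put $Z=\widehat V(\mathbf 1)$. Each pass through the new chain reaches $\mathbf 0$ with probability at most $\rho^{2\Lambda N}\le\epsilon^{4N}$. Counting only the first $t_0=\lceil\epsilon^{-3N}\rceil$ steps gives
$$Z\ge t_0(1-t_0\epsilon^{4N})^2\ge\epsilon^{-3N}/2 .$$
For a state $x$ of the original MDP, split its reward at the first time $\tau$ at which it reaches $\mathbf 0$ or $\mathbf 1$. By (1) and the inequality $1-\gamma^\tau\le(1-\gamma)\tau$,
$$\left|\frac{\widehat V(x)}Z-V(x)\right|\le\Big(\frac3Z+1-\gamma\Big)\mathbb E\,\tau\le7N\epsilon^{2N},\qquad \widehat V(x)\ge-3N\epsilon^{-N}.$$

Suppose that the successors $x,x'$ of a decision state satisfy $V(x)>V(x')+\zeta$. The appeal of $x$ exceeds that of $x'$ by at least
$$\gamma Z(\epsilon^N-14N\epsilon^{2N})-6>0 .$$
This proves rule (i).

Next suppose that $q_i$ and $q_{i-1}$ both point to the default $x$ of their timer, with shifted rewards $r_1$ and $r_2$ respectively. Let $r_3$ be the shifted reward from $q_i$ to $q_{i-1}$. The appeal of this last action, minus the value of $q_i$, is
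$$(r_3+r_2-r_1)-(1-\gamma)\big(r_2+\gamma\widehat V(x)\big).$$
The first term is at most $-2+4\sigma=-4\epsilon$. The rest is at most $\epsilon^{4N}(3+3N\epsilon^{-N})<4\epsilon$. So $q_i$ does not switch, which proves rule (ii).

The proof of Theorem 2 applies to every greedy run from $\pi_0$, and gives the bound. ∎

## 5 Conclusion

In the structured model, with a prescribed starting policy, Greedy PI on two-action MDPs has smoothed complexity $2^{\Theta(N)}$ at every fixed radius below $1/2$. Noise does not prevent long runs, because the algorithm's own switches can be used to measure the perturbed values and adapt to them.

Several questions remain. Our constant $c(\sigma)$ decays very quickly as $\sigma$ approaches $1/2$, and we do not know the correct rate. The proof does not cover probabilities drawn uniformly from all of $[0,1]$, or a random starting policy. It also relies on deterministic actions inside the timers. Does the bound persist if every action must have at least two possible successors?
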